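# A SHORT PROOF OF THE CONSISTENCY CRITERION FOR SPECIES SAMPLING PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jang, Lee and Lee (2010) characterized weak posterior consistency of species sampling priors, assuming a smoothness condition on the prediction probability function and a separability condition on the atoms of the true distribution. We give a short proof of their theorem under the same assumptions. It rests on two finite-sample inequalities, one for the posterior mean and one for the posterior variance, each obtained by subtracting a suitable constant from the test function. Their classification of the consistent Pitman-Yor priors, which needs no separability, follows from the same argument.

*Key words and phrases:* Exchangeable partition probability function, Pitman-Yor process, posterior consistency, prediction probability function, species sampling prior.

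## 1. Introduction

Under a species sampling prior, each observation either repeats an earlier value or is a fresh draw from a diffuse measure $\nu$ (Pitman (1996)). Jang, Lee and Lee (2010, Theorem 4) determined when such a prior has a weakly consistent posterior, provided its prediction rule is smooth and the atoms of the true distribution are separated. The predictive weights of the atoms must approach their empirical frequencies. In addition, the probability of a fresh draw must vanish, unless the diffuse part of the true distribution is a multiple of $\nu$. They reach the theorem after two lemmas and two propositions, and the proofs of all five results are placed in a supplement.

Several subclasses have been treated separately. James (2008) and Jang, Lee and Lee (2010, Theorem 1) considered Pitman-Yor processes, De Blasi, Lijoi and Prünster (2013) Gibbs-type priors, and Linero (2026) mixtures of Dirichlet processes. Ghosal and van der Vaart (2017, Chapter 14) give a textbook account of the general case. The standard method, used for Dirichlet priors by Freedman and Diaconis (1983), is to study the first two posterior moments. We keep that starting point and, like Jang, Lee and Lee, express the moments through the prediction rule.

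The simplification is that most terms in these moments need never be evaluated. For the mean, we center the test function at its average over the observations that are not atoms of the true distribution, which removes their unknown predictive weight. For the variance, we center it at its $\nu$-mean. Of the five kinds of terms in the second moment, three then vanish identically. The fourth, less the squared mean, is bounded by the quantity in the smoothness condition, and the fifth is bounded by interchanging two arguments of a symmetric function. The necessity of the condition on the atoms comes from one family of Lipschitz test functions. No auxiliary result of Jang, Lee and Lee is used, and the general theorem requires neither the asymptotics of the number of species nor the existence of a limit for the probability of a fresh draw.

Our variance identity extends the known formula for the prior variance in terms of the probability of a tie; see James (2008, Lemma 2.1) and Gil-Leyva et al. (2026, Proposition B.7). The comparison above is with the proof as described in the article of Jang, Lee and Lee. We did not have their supplement or the textbook at hand, and individual steps may have counterparts there.

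Section 2 fixes the notation. Section 3 proves the general theorem, and Section 4 deduces the result for Pitman-Yor priors.

## 2. Species Sampling Prior

### 2.1. Prediction probability function

Let $(\mathcal X,d)$ be a complete separable metric space and $\nu$ a diffuse probability measure on it. Write $Qf=\int f\,dQ$. Let $\tilde X_1,\ldots,\tilde X_k$ be the distinct values among $X_1,\ldots,X_n$, with counts $\mathbf n=(n_1,\ldots,n_k)$. For $j\le k$, let $\mathbf n^{j+}$ be $\mathbf n$ with $n_j$ increased by one, and let $\mathbf n^{(k+1)+}=(\mathbf n,1)$.

An exchangeable partition probability function (EPPF) is a nonnegative *symmetric* function $p$ of count vectors such that

$$p(1)=1,\qquad p(\mathbf n)=\sum_{j=1}^{k+1}p(\mathbf n^{j+}).\tag{2.1}$$

Put $p_j(\mathbf n)=p(\mathbf n^{j+})/p(\mathbf n)$ and $\gamma_n=p_{k+1}(\mathbf n)$. The species sampling prior $SSP(p,\nu)$ is the law of the directing measure $P$ of the exchangeable sequence with $X_1\sim\nu$ and predictive distributions

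$$M_n=\sum_{j=1}^k p_j(\mathbf n)\delta_{\tilde X_j}+\gamma_n\nu .\tag{2.2}$$

By the symmetry of $p$, all species observed exactly once have the same weight in (2.2).

**Example 1 (Pitman-Yor Process).** Let $0\le a<1$ and $b>-a$, or let $a<0$ and $b=m|a|$ for a positive integer $m$. The prior $PY(a,b,\nu)$ has

$$p_j(\mathbf n)=\frac{n_j-a}{n+b}\quad(j\le k),\qquad \gamma_n=\frac{b+ak}{n+b};\tag{2.3}$$

see Pitman (1996). If $a<0$, no more than $m$ species can appear, so $P$ has at most $m$ support points.

### 2.2. Posterior distribution

The true law of the data may be singular to their Bayesian marginal law, so a version of the posterior must be fixed. We use the one determined by the prediction rule, as is implicit in Jang, Lee and Lee (2010).

Given data with $p(\mathbf n)>0$, generate further observations $Y_1,Y_2,\ldots$ by iterating (2.2). They are exchangeable, because new species receive independent labels from $\nu$, and an allocation to species with updated counts $\mathbf n'$ has probability $p(\mathbf n')/p(\mathbf n)$. The posterior is the law of their directing measure. Writing $\mathbb E_n$ and $\mathrm{Var}_n$ for the posterior mean and variance, we have for bounded measurable $f$

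$$\mathbb E_n[Pf]=M_nf,\qquad \mathbb E_n[(Pf)^2]=\mathbb E_n[f(Y_1)f(Y_2)].\tag{2.4}$$

The posterior is *weakly consistent* at $P_0$ if, for $P_0^\infty$-almost every data sequence, the posterior probability of every weak neighborhood of $P_0$ tends to one. Along a fixed sequence, this property is equivalent to

$$M_nf\to P_0f\ \text{ and }\ \mathrm{Var}_n(Pf)\to0\quad\text{for every continuous } f:\mathcal X\to[0,1].\tag{2.5}$$

Indeed, finite intersections of the sets $\{P:|Pf-P_0f|<\delta\}$ form a neighborhood base at $P_0$, and for the bounded variable $Pf$, convergence in probability is equivalent to convergence in mean square.

We use two standard facts about separable metric spaces (Dudley (2002, Theorems 11.4.1 and 11.3.3)). The empirical measures of an i.i.d. sequence converge weakly to its common law, almost surely. If probability measures $Q_n$ converge weakly to $Q$, then $Q_nf\to Qf$ uniformly over any uniformly bounded family of functions with a common Lipschitz constant.

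## 3. Posterior Consistency of Species Sampling Prior

Let $X_1,X_2,\ldots$ be i.i.d. from

$$P_0=\sum_jq_j\delta_{z_j}+\lambda\mu,\tag{3.1}$$

where $\mathcal Z=\{z_1,z_2,\ldots\}$ is the set of atoms, possibly finite or empty, and $\mu$ is a diffuse probability measure. If $\lambda=0$, we set $\mu=\nu$. Thus $\mu=\nu$ says exactly that $P_0$ is a mixture of a discrete probability measure and $\nu$.

The *smoothness condition* is

$$S_n=\max_{i\le k}\sum_{j=1}^k\big|p_j(\mathbf n^{i+})-p_j(\mathbf n)\big|\to0,\quad P_0^\infty\text{-a.s.}\tag{3.2}$$

It presupposes that $p(\mathbf n)>0$ for the observed counts. Indices $i$ with $p(\mathbf n^{i+})=0$ are omitted, here and in sums over $i$ below. The *separability condition* is that, for some $\epsilon>0$,

$$d(z_i,z_j)>\epsilon\quad\text{for all } i\ne j.\tag{3.3}$$

**Theorem 1** (Jang, Lee and Lee (2010, Theorem 4)). *Let the data be i.i.d. from (3.1), and let the prior $SSP(p,\nu)$ satisfy (3.2). Under (3.3), the posterior is weakly consistent at $P_0$ if and only if*

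$$D_n=\sum_{j:\tilde X_j\in\mathcal Z}\Big|p_j(\mathbf n)-\frac{n_j}{n}\Big|\to0,\quad P_0^\infty\text{-a.s.},\tag{3.4}$$

*and*

$$\text{either}\quad\gamma_n\to0,\ P_0^\infty\text{-a.s.},\quad\text{or}\quad\mu=\nu.\tag{3.5}$$

*Without (3.3), weak consistency is still equivalent to (3.5) whenever (3.4) holds.*

**Remark 1.** Both $D_n$ and $\gamma_n$ are at most $\sum_{j\le k}|p_j(\mathbf n)-n_j/n|$. The last assertion therefore contains Proposition 2 of Jang, Lee and Lee (2010).

The proof uses two lemmas. Let $F_n$ be the empirical distribution of $X_1,\ldots,X_n$. Let $k^*$ be the number of these observations outside $\mathcal Z$, and $\mu_n$ their empirical distribution, with $\mu_n=\nu$ if $k^*=0$. Almost surely no value outside $\mathcal Z$ is repeated, and we consider only such data. These $k^*$ values then have equal weights in $M_n$, and also in $F_n$. Hence

$$M_n-F_n=\Delta_n+c_n\mu_n+\gamma_n\nu,\tag{3.6}$$

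where $|c_n|\le1$ and $\Delta_n$ is a signed measure on $\mathcal Z$ with $\sum_z|\Delta_n\{z\}|=D_n$.

**Lemma 1.** *For measurable $f:\mathcal X\to[0,1]$,*

$$\big|M_nf-F_nf-\gamma_n(\nu f-\mu_nf)\big|\le D_n.$$

**Proof.** Integrate $f-\mu_nf$ against (3.6). The left side gives $M_nf-F_nf$, the term containing $c_n$ vanishes, and $|\Delta_n(f-\mu_nf)|\le D_n$. $\square$

**Lemma 2.** *For measurable $f:\mathcal X\to[0,1]$, with $1/0=\infty$,*

$$\mathrm{Var}_n(Pf)\le S_n+\min(\gamma_n,1/k^*).$$

**Proof.** Put $h=f-\nu f$ and $h_j=h(\tilde X_j)$. Then $|h|\le1$, $\nu h=0$ and $M_nh=\sum_{j\le k}p_j(\mathbf n)h_j$.

We compute $\mathbb E_n[h(Y_1)h(Y_2)]$ by conditioning on $Y_1$. If $Y_1=\tilde X_i$, the conditional mean of $h(Y_2)$ is $\sum_{j\le k}p_j(\mathbf n^{i+})h_j$. If $Y_1$ is a new value $y$, it is

$$C+\frac{p(\mathbf n,2)}{p(\mathbf n,1)}\,h(y),$$

where $C$ does not depend on $y$. The constant $C$ disappears on integration against $\gamma_nh(y)\nu(dy)$. Subtracting $(M_nh)^2$ and using (2.4), we obtain

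$$\mathrm{Var}_n(Pf)=\sum_{i,j\le k}p_i(\mathbf n)\big[p_j(\mathbf n^{i+})-p_j(\mathbf n)\big]h_ih_j+\frac{p(\mathbf n,2)}{p(\mathbf n)}\,\nu(h^2).\tag{3.7}$$

The double sum is at most $S_n$. By (2.1), $p(\mathbf n,2)\le p(\mathbf n,1)=\gamma_np(\mathbf n)$. If $k^*\ge1$, choose $i$ with $n_i=1$. Then $(\mathbf n,2)$ is a permutation of $(\mathbf n^{i+},1)$, so

$$\frac{p(\mathbf n,2)}{p(\mathbf n)}=\frac{p(\mathbf n^{i+},1)}{p(\mathbf n)}\le\frac{p(\mathbf n^{i+})}{p(\mathbf n)}=p_i(\mathbf n)\le\frac1{k^*}.$$

The last inequality holds because at least $k^*$ species have weight $p_i(\mathbf n)$. $\square$

**Proof of Theorem 1.** If $\lambda>0$, the observations outside $\mathcal Z$ form an infinite i.i.d. sequence from $\mu$. If $\lambda=0$, there are almost surely none. Thus, almost surely, $F_n\to P_0$ and $\mu_n\to\mu$ weakly, $S_n\to0$, and either $k^*\to\infty$ or $k^*=0$ for all $n$. Fix a data sequence with these properties.

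First, suppose $D_n\to0$. When $k^*=0$, we have $\gamma_n=F_n(\mathcal Z)-M_n(\mathcal Z)\le D_n$. So the bound in Lemma 2 tends to zero in both cases. Together with Lemma 1 this gives, for continuous $f:\mathcal X\to[0,1]$,

$$\mathrm{Var}_n(Pf)\to0,\qquad M_nf-P_0f=\gamma_n(\nu f-\mu f)+o(1).\tag{3.8}$$

Such functions separate probability measures, so (2.5) holds if and only if $\gamma_n\to0$ or $\mu=\nu$. This proves the last assertion of the theorem.

It remains to show that (2.5) and (3.3) imply $D_n\to0$. Fix $0<r<\epsilon$. For $A\subset\mathcal Z$, let

$$g_A(x)=\max\{0,\,1-d(x,A)/r\},\qquad g_\emptyset=0.$$

These functions are $(1/r)$-Lipschitz and satisfy $0\le g_A\le g_{\mathcal Z}\le1$. By (3.3), $g_A$ agrees on $\mathcal Z$ with the indicator of $A$. Integrating $g_A$ against (3.6) therefore gives

$$\frac{D_n}{2}\le\sup_{A\subset\mathcal Z}|\Delta_n(A)|\le\sup_{A\subset\mathcal Z}|M_ng_A-F_ng_A|+\mu_ng_{\mathcal Z}+\nu g_{\mathcal Z}.$$

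Both $M_n$ and $F_n$ converge weakly to $P_0$, so the last supremum tends to zero. Hence $\limsup_nD_n\le2(\mu+\nu)g_{\mathcal Z}$. The set $\mathcal Z$ is countable, and it is closed by (3.3). As $r\downarrow0$, the bound decreases to $2(\mu+\nu)(\mathcal Z)=0$. $\square$

**Remark 2.** Under (3.2) and (3.4), if $\gamma_n\to\phi$, then (3.8) also recovers the known limit: the posterior concentrates at $P_0+\phi(\nu-\mu)$.

**Example 2 (A Prior Without Smoothness).** Identity (3.7) shows that (3.2) cannot simply be deleted from the theorem. Let $P=(\delta_\xi+\nu)/2$ with $\xi\sim\nu$, and let $P_0=\nu$. Conditions (3.3)–(3.5) hold trivially. For count vectors with total $n$, the EPPF is $(n+1)2^{-n}$ if all counts equal one, $2^{-n}$ if exactly one count exceeds one, and zero otherwise. The observations are distinct, so $p_j(\mathbf n)=1/(2n+2)$ and $p_j(\mathbf n^{i+})=I(i=j)/2$ for $i,j\le n$. By (3.7) and the strong law, $\mathrm{Var}_n(Pf)\to\nu(h^2)/4$, where $h=f-\nu f$. This is positive for some continuous $f$, so the posterior is inconsistent.

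## 4. Posterior Consistency of Pitman-Yor Prior

In this section $P_0$ is arbitrary, and (3.3) is not assumed. When $a<0$, samples with more than $m$ distinct values are impossible under the prior. For such samples, the posterior may be any distribution carried by the weak support of the prior.

**Theorem 2** (Jang, Lee and Lee (2010, Theorem 1)). *Let the data be i.i.d. from (3.1), and let the prior be $PY(a,b,\nu)$. The posterior is weakly consistent at $P_0$ in exactly the following cases:*

(i) *$a=0$;*

(ii) *$a>0$, and $P_0$ is discrete or $\mu=\nu$;*

(iii) *$a<0$, and $P_0$ has at most $m=b/|a|$ support points.*

**Proof.** Suppose first that $a<0$ and $P_0$ has at least $m+1$ support points. Surround $m+1$ of them by disjoint open balls. The measures that charge all these balls form a weakly open set $U$, which contains $P_0$ and has prior probability zero. Thus $U$ does not meet the support of the prior. Almost surely the data eventually visit every ball, and from then on $U$ has posterior probability zero. Consistency fails.

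In every other case, $p(\mathbf n)>0$ almost surely. By (2.3), for $i,j\le k$,

$$p_j(\mathbf n^{i+})-p_j(\mathbf n)=\frac{I(i=j)-p_j(\mathbf n)}{n+b+1},\qquad p_j(\mathbf n)-\frac{n_j}{n}=-\frac{a+bn_j/n}{n+b}.$$

Consequently,

$$S_n\le\frac2{n+b+1},\qquad D_n\le\frac{|a|(k-k^*)+|b|}{n+b}.$$

For each $J$, the number $k-k^*$ of distinct atoms observed is at most $J+nF_n\{z_j:j>J\}$. Letting $n\to\infty$ and then $J\to\infty$, the strong law gives $(k-k^*)/n\to0$ almost surely. So (3.2) and (3.4) hold.

Since $k^*/n\to\lambda$, we also have $\gamma_n\to a\lambda$ almost surely. By the last assertion of Theorem 1, the posterior is consistent if and only if $a\lambda=0$ or $\mu=\nu$. This gives (i)–(iii). $\square$

## 5. Conclusion

Each hypothesis in the criterion of Jang, Lee and Lee (2010) has a single role in the proof. Smoothness controls the double sum in the variance identity (3.7). Separability allows subsets of the atoms to be tested by uniformly Lipschitz functions, and is needed only for the necessity of (3.4). Lemmas 1 and 2 use neither hypothesis: they follow, at every sample size, from centering the test function and from the symmetry and addition rule of the EPPF.

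## References

De Blasi, P., Lijoi, A. and Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* **23**, 1299-1321.

Dudley, R. M. (2002). *Real Analysis and Probability.* Cambridge University Press.

Freedman, D. A. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11**, 1109-1118.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Gil-Leyva, M. F., Lijoi, A., Mena, R. H. and Prünster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson-Dirichlet process. In *Pushing the Limits of Contemporary Statistics: Contributions in Honor of Jayanta K. Ghosh*, 187-199. Institute of Mathematical Statistics.

Jang, G. H., Lee, J. and Lee, S. (2010). Posterior consistency of species sampling priors. *Statist. Sinica* **20**, 581-593.

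Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Pitman, J. (1996). Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, Probability and Game Theory*, 245-267. Institute of Mathematical Statistics.
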